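\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Fixed-Time Nash Equilibrium Seeking with Heterogeneous Players:\\ Which Tunings Work in All Strongly Monotone Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model-free fixed-time Nash equilibrium seeking dynamics of Poveda, Krsti\'c and Ba\c{s}ar, all players use the same gain and the same two exponents. We determine when these three numbers may differ between players. With scalar actions, the dynamics retain semi-global practical fixed-time convergence in every strongly monotone game if and only if the exponents are common or at most two different tunings are in use. For every other choice, there is a strongly monotone game with polynomial costs in which the players can be trapped near a stable limit cycle. This dichotomy reflects a general principle for gradient play whose gains are smooth positive functions of the squared norms of the players' gradients. If the gains satisfy the Frobenius integrability condition, then bounded solutions converge in every strongly monotone game. If they violate it at a single point, then some strongly monotone quadratic game with three-dimensional actions has a periodic solution. Normalization over neighbors and gradient clipping serve as examples.
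\end{abstract}

\section{Introduction}
The players of a non-cooperative game are separate entities, and there is little reason to expect them to tune their learning algorithms alike. For gradient play with constant gains in a strongly monotone game, this does no harm. A weighted norm of the pseudo-gradient is a Lyapunov function for every choice of gains, by an argument that goes back to Rosen \cite{Rosen}; see also \cite{Balduzzi}, and \cite{Chasnov} for a local analysis with two players. Extremum seeking allows such dynamics to be implemented from cost measurements \cite{Frihauf}.

Fixed-time convergence \cite{Polyakov} calls for gains that depend on the state. In the fixed-time Nash equilibrium seeking (FxTNES) dynamics of \cite{PKB20}, the players estimate the norm of the pseudo-gradient by consensus, and they all scale their partial derivatives by the same function of this norm. Remark 2 of \cite{PKB20} says, without proof, that similar results can be obtained with heterogeneous gains and exponents. That remark follows the result on potential games, where the potential decreases whatever the gains are. In a strongly monotone game, however, different exponents make the \emph{relative} speeds of the players depend on the state, and the weighted-norm argument breaks down. Later work has treated switching graphs and mixed populations of players through input-to-state stability \cite{PKB23}, decoupled flows in potential games with dynamic plants \cite{Tang}, and non-monotone problems with a common scalar scaling \cite{AGN}. To our knowledge, the following question has not been considered: \emph{exactly which combinations of individual tunings work in all strongly monotone games?}

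In this paper, we answer this question. Any two tunings can coexist, however different they are and however many players use each of them (Theorem \ref{thm1}). Three or more can coexist only if they have the same exponents. Otherwise, some strongly monotone game has a stable limit cycle, which also traps the model-free dynamics (Theorem \ref{thm2}). We then let each gain be an arbitrary smooth positive function $d_i$ of the squared norms $y_1,\ldots,y_N$ of the players' gradients, and we allow vector actions. Bounded solutions converge in all strongly monotone games if and only if the form $\sum_i d_i\,\mathrm{d}y_i$ has an integrating factor (Theorem \ref{thm3}). In two variables such a factor always exists, which explains the special role of two tunings.

The closest precedent that we know is due to Hofbauer and Sandholm \cite{HS}. For monotone population games, they prove convergence for classes of revision protocols that are gradients, and they show by an example that a non-integrable protocol can cycle. For the gain rules considered here, an integrating factor suffices, and \emph{every} rule without one fails. The construction of a function from an integrable form, and the link between non-integrability and cycles, are classical in consumer theory \cite{Debreu,HR}. What has to be added is a monotone game that actually drives the players around such a cycle. For scalar actions we find it by the standard method of perturbing a family of closed orbits \cite[Ch.~4]{GH}. A slowly varying energy is also used in \cite[Sec.~9.2.3]{BR}, for best-response dynamics with unequal speeds in a three-player game.

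Section \ref{sec_notation} fixes the notation, and Section \ref{sec_main} states the three theorems. Section \ref{sec_proofs} contains their proofs. Examples follow in Section \ref{sec_examples}, and Section \ref{sec_conclusions} concludes.

\section{Notation and Definitions}
\label{sec_notation}
We write $|z|$ for the Euclidean norm, $|z|_{\mathcal A}$ for the distance to a set $\mathcal A$, $\mathbb B$ for the closed unit ball, $\one$ for the vector of ones, and $\mathcal Jf$ for the Jacobian of $f$. We also set
\begin{equation*}
S:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \mathcal O:=\R^N_{\ge0}\setminus\{0\}.
\end{equation*}
A function $\beta(r,t)\ge 0$ belongs to $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0^+$ and as $t\to\infty$. A \emph{power sum} is a finite linear combination of real powers of $s>0$. A nonzero power sum has finitely many zeros, and it is asymptotic to one of its terms as $s\to0$ and as $s\to\infty$. Solutions of ODEs are taken forward in time and are maximal. The letters $c,C$ denote positive constants that may change from line to line.

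In a game with $N\ge2$ players, player $i$ has an action $u_i\in\R^{n_i}$ and a $\mathcal C^2$ cost $J_i(u)$. The pseudo-gradient $G$ stacks the vectors $G_i:=\nabla_{u_i}J_i$. The game is \emph{$\kappa$-strongly monotone}, with $\kappa>0$, if $\xi^\top\mathcal JG(u)\xi\ge\kappa|\xi|^2$ for all $u,\xi$. In that case $G$ has a unique zero $u^*$ \cite[Thm.~2.3.3]{FP}, this zero is the unique Nash equilibrium, and $|G(u)|\ge\kappa|u-u^*|$.

Our counterexamples are specified through $G$. If all $n_i=1$, every polynomial map is the pseudo-gradient of a game with polynomial costs, obtained by integrating $G_i$ in $u_i$. For general $n_i$, a linear map is the pseudo-gradient of a quadratic game exactly when its diagonal blocks are symmetric.

\section{Heterogeneous Nash Equilibrium Seeking Dynamics}
\label{sec_main}
\subsection{FxTNES Dynamics with Individual Tunings}
Until Section \ref{sec_general}, actions are scalar. Player $i$ selects a \emph{tuning} $(k_i,\alpha_{1,i},\alpha_{2,i})$ in the range allowed in \cite{PKB20}, namely $k_i>0$, $0<\alpha_{1,i}<1$ and $\alpha_{2,i}<0$. It defines the gain
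\begin{equation}\label{psi}
\psi_i(s):=k_i\big(s^{-\alpha_{1,i}/2}+s^{-\alpha_{2,i}/2}\big).
\end{equation}
The player applies the action $u_i=\hat u_i+a\mu_i$, where $\mu_i(t)=\cos(\omega_it/\varepsilon_2+\varphi_i)$ has an arbitrary phase $\varphi_i$. Its states $\hat u_i$ and $x_i=[x_{i1},\ldots,x_{iN}]^\top$ obey
\begin{subequations}\label{full}
\begin{align}
\dot{\hat u}_i&=-\psi_i(|x_i|^2)\,x_{ii},\label{full_a}\\
\varepsilon_1\dot x_{ij}&=\sum_{l\in\mathcal N_i}(x_{lj}-x_{ij})+\delta_{ij}\Big(\frac2aJ_i(u)\mu_i-x_{ij}\Big).
\end{align}
\end{subequations}
Here $\mathcal N_i$ is the set of neighbors of $i$ in a communication graph, and $\delta_{ij}$ is the Kronecker symbol. The right-hand side of \eqref{full_a} extends continuously by zero to $x_i=0$. With equal tunings, \eqref{full} is the algorithm of \cite{PKB20}.

\begin{assumption}\label{as1}
The graph is fixed, connected and undirected. The numbers $\omega_i$ are positive and distinct. \QEDB
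\end{assumption}

The three small positive parameters enter our results through
\begin{equation*}
\eta:=\varepsilon_1+a+\frac{\varepsilon_2}{a\varepsilon_1}.
\end{equation*}
Decreasing first $\varepsilon_1$, then $a$, and then $\varepsilon_2$, as in \cite{PKB20}, makes $\eta$ small. As $\eta\to0$, the state $\hat u$ follows the \emph{reduced dynamics}
\begin{equation}\label{reduced}
\dot z_i=-\psi_i\big(|G(z)|^2\big)\,G_i(z),
\end{equation}
whose vector field is continuous, vanishes at $u^*$, and is locally Lipschitz elsewhere.

\begin{definition}
The tunings are \emph{compatible} if all players have the same pair $(\alpha_{1,i},\alpha_{2,i})$, or if the triples $(k_i,\alpha_{1,i},\alpha_{2,i})$ take at most two different values. \QEDB
\end{definition}

\subsection{FxTNES with Compatible Tunings}
Our first result extends \cite[Thm.~2]{PKB20} to all compatible tunings.

\begin{theorem}\label{thm1}
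Suppose that Assumption \ref{as1} holds and that the tunings are compatible. There is $C^*>0$, depending only on the tunings, such that for every $\kappa$-strongly monotone game there is $\beta\in\mathcal{KL}$ with the following properties:
\begin{enumerate}
\item $\beta(r,t)=0$ for all $r\ge0$ and all $t\ge T^*:=C^*/\kappa$.
\item Every solution of \eqref{reduced} is complete and satisfies $|z(t)-u^*|\le\beta(|z(0)-u^*|,t)$ for all $t\geq0$.
\item For all $\delta,\nu>0$ there is $\eta^*>0$ such that, if $\eta<\eta^*$, every solution of \eqref{full} with $|\hat u(0)-u^*|\le\delta$ and $|x(0)|\le\delta$ is complete and satisfies
\begin{equation}\label{KL}
|u(t)-u^*|\le\beta(|\hat u(0)-u^*|,t)+\nu
\end{equation}
for all $t\ge0$. \QEDB
\end{enumerate}
\end{theorem}

Multiplying all the $k_i$ by a common factor rescales time in \eqref{reduced}. Hence $T^*$ can be prescribed from a lower bound on $\kappa$. No bound on the coupling between the two groups of players is needed.

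\begin{remark}
It matters that the gains are functions of the pseudo-gradient. With freely time-varying gains, two players can approximate alternating best responses, which diverge for $G(u)=(\kappa I+S)u$ with $\kappa<1$. \QEDB
\end{remark}

\subsection{FxTNES with Incompatible Tunings}
Our second result shows that Theorem \ref{thm1} covers every case in which its conclusion is true.

\begin{theorem}\label{thm2}
Suppose that Assumption \ref{as1} holds and that the tunings are not compatible. Then:
\begin{enumerate}
\item There is a strongly monotone quadratic game in which \eqref{reduced} has a nonconstant periodic solution.
\item There is a strongly monotone game with polynomial costs in which \eqref{reduced} has a locally exponentially stable limit cycle $\Gamma$, with $u^*\notin\Gamma$.
\item In the latter game, $\Gamma$ has a neighborhood $K_0$ with the following property. For all $\delta,\nu>0$ there are $T,\eta^*>0$ such that, if $\eta<\eta^*$, every solution of \eqref{full} with $\hat u(0)\in K_0$ and $|x(0)|\le\delta$ is complete and satisfies $|u(t)|_\Gamma\le\nu$ for all $t\ge T$. \QEDB
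\end{enumerate}
\end{theorem}

Thus, incompatible tunings lose more than the fixed settling time: item 3) of Theorem \ref{thm1} fails for every $\beta\in\mathcal{KL}$. For $N\ge3$, such tunings form an open and dense set. The game in Theorem \ref{thm2} depends on the tunings, and its monotonicity constant is small compared with its coupling.

\subsection{General Gain Rules}
\label{sec_general}
We now allow vector actions. A \emph{gain rule} is a map $d:\mathcal O\to\R^N_{>0}$ that is smooth on a neighborhood of $\mathcal O$. It generates the dynamics
\begin{equation}\label{general}
\dot z_i=-d_i(y)\,G_i(z),\qquad y_j:=|G_j(z)|^2,
\end{equation}
which we consider on the set $z\ne u^*$. A solution \emph{converges} if it tends to $u^*$ at the end of its interval of existence, whether finite or infinite. Let $\Omega:=\mathcal Jd-(\mathcal Jd)^\top$.

\begin{definition}
The rule $d$ is \emph{integrable at $y$} if
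\begin{equation}\label{frob}
\mathbf b^\top\Omega(y)\,\mathbf c=0\quad\text{for all }\mathbf b,\mathbf c\perp d(y).
\end{equation}
It is \emph{integrable} if this holds at every $y\in\mathcal O$. \QEDB
\end{definition}

This is the Frobenius condition for the form $\sum_id_i\,\mathrm dy_i$. Equivalently, $d_i\Omega_{jl}+d_j\Omega_{li}+d_l\Omega_{ij}=0$ for all $i,j,l$.

\begin{theorem}\label{thm3}
For a gain rule $d$, the following are equivalent:
\begin{enumerate}
\item[(a)] $d$ is integrable.
\item[(b)] In every strongly monotone game, with actions of any dimensions, every bounded solution of \eqref{general} converges.
\item[(c)] In no strongly monotone quadratic game with $n_1=\cdots=n_N=3$ does \eqref{general} have a periodic solution.
\end{enumerate}
If (a) holds and
\begin{equation}\label{growth}
\frac{\max_id_i(y)}{\min_id_i(y)}=o(|y|)\quad\text{as }|y|\to\infty,
\end{equation}
then, in every strongly monotone game, all solutions of \eqref{general} are bounded and converge. \QEDB
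\end{theorem}

\begin{remark}\label{rem_rank}
For $N=2$, every rule is integrable, since $d(y)^\perp$ is a line. For rules $d_i=\psi_i(y_1+\cdots+y_N)$ we have $\Omega=\psi'\one^\top-\one\psi'^\top$, where $\psi=[\psi_1,\ldots,\psi_N]^\top$. Then \eqref{frob} says that $\one,\psi,\psi'$ are linearly dependent. Theorems \ref{thm1} and \ref{thm2} still need their own proofs. The gains \eqref{psi} can violate \eqref{growth}, and Theorem \ref{thm3} provides neither a settling time nor a stable cycle with scalar actions. \QEDB
\end{remark}

\section{Stability and Convergence Analysis}
\label{sec_proofs}
The proofs are divided into steps. Steps 1 and 5 establish Theorem \ref{thm3}. Steps 2 and 3 treat the reduced dynamics in Theorems \ref{thm1} and \ref{thm2}, and Step 4 transfers both results to the model-free dynamics.

\vspace{0.1cm}
\noindent
\textsl{Step 0: A Dissipation Identity.} Along \eqref{general}, and in particular along \eqref{reduced}, we have $d_i\dot y_i=2d_iG_i^\top\dot G_i=-2\dot z_i^\top\dot G_i$. Summing over the players gives
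\begin{equation}\label{diss}
\sum_id_i(y)\,\dot y_i=-2\dot z^\top\mathcal JG(z)\dot z\le-2\kappa|\dot z|^2,
\end{equation}
where $|\dot z|^2=\sum_id_i(y)^2y_i$.

\vspace{0.1cm}
\noindent
\textsl{Step 1: A Lyapunov Function for Integrable Rules.} The next lemma is a version of the classical construction of a utility function \cite{Debreu}. We prove it because we need it up to the boundary of the orthant, together with bounds.

\begin{lemma}\label{lem_W}
If $d$ is integrable, there are a $\mathcal C^1$ function $W$ and a continuous function $\lambda>0$ on $\mathcal O$ such that $\nabla W=\lambda d$ and $0<W(y)\le\max_iy_i$. Under \eqref{growth}, $W(y)\to\infty$ as $|y|\to\infty$. \QEDB
\end{lemma}

\textsl{Proof:} Given $y\in\mathcal O$, let $H(\tau):=(1-\tau)y+\sigma(\tau)\one$, where
\begin{equation*}
\sigma'=\frac{d(H)^\top y}{d(H)^\top\one},\qquad\sigma(0)=0.
\end{equation*}
Since $0<\sigma'\le\max_iy_i$, the curve $H$ stays in a compact subset of $\mathcal O$ and exists on $[0,1]$. It depends smoothly on $y$, and it satisfies $d(H)^\top H'=0$. Set $W(y):=\sigma(1)$, so that $0<W(y)\le\max_iy_i$.

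Let $Z(\tau)$ be the derivative of $H(\tau)$ with respect to $y$ in a direction $\xi$, and let $q:=d(H)^\top Z$. Differentiating $d(H)^\top H'=0$ in this direction gives $d^\top Z'=-H'^\top(\mathcal Jd)Z$. Hence $q'=Z^\top\Omega H'$. Both $H'$ and $Z-qd/|d|^2$ are orthogonal to $d$, so \eqref{frob} yields
\begin{equation*}
q'=\frac{d^\top\Omega H'}{|d|^2}\,q.
\end{equation*}
Thus $q(1)=\Lambda(y)q(0)$, where $\Lambda>0$ is continuous and does not depend on $\xi$. Now $q(0)=d(y)^\top\xi$ and $q(1)=(d(W\one)^\top\one)\,\nabla W(y)^\top\xi$. This proves $\nabla W=\lambda d$.

Finally, let $s:=\one^\top y$. For $\tau\le1/2$ we have $s/2\le\one^\top H\le Ns$ and $\sigma'\ge s\min_id_i(H)/(N\max_id_i(H))$. Under \eqref{growth}, this lower bound tends to infinity with $s$, uniformly in $\tau$. \hfill$\blacksquare$

By \eqref{diss}, in every $\kappa$-strongly monotone game,
\begin{equation}\label{Wdot}
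\dot W\le-2\kappa\lambda(y)\sum_id_i(y)^2y_i<0.
\end{equation}
Consider a bounded solution. If $W$ had a positive limit, the bound $W\le\max_iy_i$ would keep $z$ in a compact set not containing $u^*$. The solution would then be complete with $\dot W\le-c$, which is impossible. So $W\to0$. As $y$ is bounded and $W$ is positive and continuous on $\mathcal O$, we get $y\to0$ and $z\to u^*$. This proves (a)$\Rightarrow$(b) in Theorem \ref{thm3}, and (b)$\Rightarrow$(c) is immediate. Under \eqref{growth}, the decrease of $W$ bounds $y$, and hence $z$, which proves the last assertion of that theorem.

\vspace{0.1cm}
\noindent
\textsl{Step 2: Fixed-Time Bounds for Compatible Tunings.} In Steps 2 and 3 we write $s:=|G(z)|^2$.

\begin{lemma}\label{lem_fixed}
For compatible tunings there is $C_0>0$ such that, in every $\kappa$-strongly monotone game, every solution of \eqref{reduced} reaches $u^*$ by time $C_0/\kappa$, and no solution leaves $u^*$. \QEDB
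\end{lemma}

\textsl{Proof:} All constants in this proof depend only on the tunings. If the exponents are common, let $V:=\sum_ik_iy_i$. This function is comparable to $s$, and \eqref{diss} gives
\begin{equation*}
\dot V\le-c\kappa\big(V^{1-\alpha_1/2}+V^{1-\alpha_2/2}\big).
\end{equation*}
The reciprocal of the bracket is integrable on $(0,\infty)$, and the claim follows as in \cite{Polyakov}.

Suppose now that there are exactly two tunings, with gains $P(s)$ and $Q(s)$. Let $X$ and $Y$ be the sums of the $y_i$ over the respective groups, so that $s=X+Y$. Then \eqref{diss} reads
\begin{equation}\label{diss2}
P\dot X+Q\dot Y\le-2\kappa|\dot z|^2=-2\kappa(P^2X+Q^2Y).
\end{equation}
Consider a solution with $z(0)\neq u^*$, and let $[0,t_1)$ be the largest interval on which it exists and $s>0$.

\emph{(i) Intermediate values of $s$.} The two-variable rule $(P(X+Y),Q(X+Y))$ is integrable. Lemma \ref{lem_W} and \eqref{diss2} give a function $W(X,Y)\in(0,s]$ that decreases strictly whenever $s>0$. In particular, no solution leaves $u^*$. For fixed $0<s_1<s_2$, we have $\dot W\le-c\kappa$ and $W\le s_2$ whenever $s\in[s_1,s_2]$. So the total time spent in this range is at most $s_2/(c\kappa)$.

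\emph{(ii) Small and large values of $s$.} Fix one of the two ends $0$ and $\infty$. Since $P-Q$ is a nonzero power sum, the set $\{s>0:P\ne Q\}$ has a component $\mathcal E$ adjacent to that end. Name the groups so that $P>Q$ on $\mathcal E$. At a zero of $P-Q$, \eqref{diss2} gives $\dot s<0$. Each zero is therefore crossed at most once, and the times at which $s\in\mathcal E$ form an interval.

Let $\Phi$ be an antiderivative of $Q/(P-Q)$ on $\mathcal E$, chosen to vanish at the end under consideration if its limit there is finite. Let $V:=X+\Phi(s)$, which may have either sign. Since $(P-Q)\dot V=P\dot X+Q\dot Y$, for $s\in\mathcal E$ we have
\begin{equation}\label{Vdot}
-\dot V\ge\frac{2\kappa|\dot z|^2}{P-Q}\ge2\kappa Q\,\big(X+s\Phi'(s)\big)>0.
\end{equation}
The second inequality uses $|\dot z|^2=(P^2-Q^2)X+Q^2s$.

Put $\sigma:=\max\{s,1/s\}$. There are $\gamma\in\R$, $\epsilon\in(0,1)$, and a neighborhood $\mathcal E'\subset\mathcal E$ of the end, on which $\log\sigma\ge1$ and
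\begin{equation*}
cs^\gamma\le s\Phi'\le Cs^\gamma,\quad|\Phi|\le Cs^\gamma\log\sigma,\quad Q\ge c\sigma^{2\epsilon}.
\end{equation*}
With $p:=|\gamma|+1$, it follows that for $s\in\mathcal E'$,
\begin{equation*}
|V|\le C\sigma^p,\qquad-\dot V\ge c\kappa\,\sigma^{\epsilon}\big(|V|+\sigma^{-p}\big).
\end{equation*}
Let $\theta:=\epsilon/p\in(0,1)$. Then $\sigma^\epsilon\ge c|V|^\theta$ and $|V|+\sigma^{-p}\ge|V|^{1-\theta}\sigma^{-\epsilon}$. Therefore
\begin{equation*}
-\dot V\ge c\kappa\big(|V|^{1-\theta}+|V|^{1+\theta}\big)\quad\text{for }s\in\mathcal E'.
\end{equation*}
Since $V$ decreases strictly on the whole time interval where $s\in\mathcal E$, the total time spent in $\mathcal E'$ is at most
\begin{equation*}
\frac1{c\kappa}\int_{-\infty}^{\infty}\frac{\mathrm dV}{|V|^{1-\theta}+|V|^{1+\theta}}=\frac{\pi}{c\kappa\theta}.
\end{equation*}
Using (ii) at both ends and (i) in between, we get $t_1\le C_0/\kappa$.

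\emph{(iii) No finite escape.} Either $z(t_1)=u^*$, or $|z|\to\infty$ as $t\to t_1$. Suppose the latter, so that $s\to\infty$, and use the function $V$ of the end $\infty$. If $\Phi(s)\to\infty$, then $V\to\infty$, contradicting \eqref{Vdot}. Otherwise $\Phi<0$ and $\Phi(s)\to0$. The strictly decreasing function $V$ then has a nonnegative limit, so $0<V<X$ near $t_1$. Hence $|\dot z|\ge P\sqrt X\ge(P-Q)\sqrt V$, and \eqref{Vdot} gives
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\sqrt V\le-\kappa|\dot z|.
\end{equation*}
The trajectory thus has finite length, a contradiction. \hfill$\blacksquare$

By Lemma \ref{lem_fixed}, the solutions of \eqref{reduced} are complete and unique. Since the vector field is continuous, they depend continuously on their initial conditions. Hence
\begin{equation*}
\bar\beta(r):=\sup\{|z(t)-u^*|:|z(0)-u^*|\le r,\ t\ge0\}
\end{equation*}
is finite, nondecreasing, and tends to zero with $r$. Items 1) and 2) of Theorem \ref{thm1} follow with $C^*:=2C_0$ and $\beta(r,t):=\bar\beta(r)\max\{0,2-2t/T^*\}$.

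\vspace{0.1cm}
\noindent
\textsl{Step 3: Limit Cycles for Incompatible Tunings.} We first select the three players who will sustain the cycle.

\begin{lemma}\label{lem_R}
If the tunings are not compatible, the players can be labeled so that, on some interval $(0,s_0)$, we have $\psi_1>\psi_2$ and the derivative of
\begin{equation*}
R:=\frac{\psi_3-\psi_2}{\psi_1-\psi_2}
\end{equation*}
does not vanish. \QEDB
\end{lemma}

\textsl{Proof:} Take two players with different pairs of exponents, and a third whose tuning differs from both. Their gains are three distinct functions. If $R$ were constant, one of these functions would be a strict convex combination of the other two. All coefficients in \eqref{psi} are positive, so that function would contain every power present in the other two. All three pairs of exponents would then coincide, which is false. Hence $\psi_1-\psi_2$ and the numerator of $R'$ are nonzero power sums, and they have constant signs near zero. If necessary, exchange players 1 and 2, which replaces $R$ by $1-R$. \hfill$\blacksquare$

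\emph{(i) The game.} Assume for now that $N=3$. Let $v:=[1,\operatorname{sgn}R']^\top$, let $\phi$ be a strongly convex polynomial on $\R^2$, and let $\epsilon>0$. In the linear coordinates
\begin{equation*}
w:=[z_1,z_2]^\top+\sqrt\epsilon\,z_3v,\qquad h:=\sqrt\epsilon\,z_3,
\end{equation*}
put $\zeta:=Sw+\epsilon\nabla\phi(w)$ and $p:=v^\top\zeta+h$, and define
\begin{equation}\label{game3}
G:=[\zeta_1,\ \zeta_2,\ \sqrt\epsilon\,p]^\top.
\end{equation}
Along any curve $z(t)$,
\begin{equation}\label{mono3}
\dot z^\top\mathcal JG\,\dot z=\dot w^\top\dot\zeta+\dot h^2=\epsilon\,\dot w^\top\nabla^2\phi\,\dot w+\dot h^2,
\end{equation}
so the game is strongly monotone, with equilibrium $u^*=0$ if $\nabla\phi(0)=0$. The dynamics \eqref{reduced} become
\begin{equation}\label{wh}
\dot w=-\begin{bmatrix}\psi_1\zeta_1\\ \psi_2\zeta_2\end{bmatrix}-\epsilon\psi_3p\,v,\qquad\dot h=-\epsilon\psi_3p,
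\end{equation}
with the gains evaluated at $s=|\zeta|^2+\epsilon p^2$. On compact sets where $w\ne0$, this system is smooth in $(w,h,\epsilon)$ for $\epsilon$ in a neighborhood of zero.

Let $\Phi'=\psi_2/(\psi_1-\psi_2)$ on $(0,s_0)$, and define
\begin{equation*}
U:=\zeta_1^2+\Phi(s)+\epsilon R(s)p^2.
\end{equation*}
We have $\sum_i\psi_i\dot y_i=(\psi_1-\psi_2)(\dot y_1+\Phi'\dot s+R\dot y_3)$, where $y_1=\zeta_1^2$ and $y_3=\epsilon p^2$. Thus \eqref{diss} and \eqref{mono3} give
\begin{equation}\label{Udot}
\dot U=\epsilon\Big(R'(s)\,\dot s\,p^2-\frac{2\dot w^\top\nabla^2\phi\,\dot w}{\psi_1-\psi_2}\Big)+O(\epsilon^2).
\end{equation}
The second term is the dissipation of the game. The first term is absent when $R$ is constant, and we will use it to offset the dissipation.

\emph{(ii) The unperturbed orbits.} For $\epsilon=0$, the variables $U$ and $h$ are constant, $|w|=|\zeta|$, and
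\begin{equation*}
\dot\zeta_1=-\psi_2\zeta_2,\quad\dot\zeta_2=\psi_1\zeta_1,\quad\dot s=2(\psi_1-\psi_2)\zeta_1\zeta_2.
\end{equation*}
Fix $\sigma\in(0,s_0)$. Along each ray of the $\zeta$-plane, $U$ has a positive derivative, is below $\Phi(\sigma)$ near the origin, and is at least $\Phi(\sigma)$ at $|\zeta|^2=\sigma$. So $\{U=\Phi(\sigma)\}$ is a smooth closed curve without equilibria, that is, a periodic orbit. On it, $\max|\zeta|^2=\sigma$. Each of the reflections $\zeta_1\mapsto-\zeta_1$ and $\zeta_2\mapsto-\zeta_2$ preserves this orbit and reverses time. Hence any function that is odd in $\zeta_1$ or in $\zeta_2$ has zero integral over one period.

\emph{(iii) The return map.} For small $\epsilon$, we use $(U,h)$ as local coordinates on the transversal section $\{\zeta_1=0,\zeta_2>0\}$, and write $U=\Phi(\sigma)$. The return map is smooth in $(U,h,\epsilon)$. By \eqref{wh}, \eqref{Udot} and the symmetries, it has the form
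\begin{equation}\label{return}
\begin{bmatrix}U\\h\end{bmatrix}\mapsto\begin{bmatrix}U\\h\end{bmatrix}+\epsilon\begin{bmatrix}\mathcal I(\sigma)-\mathcal D_\phi(\sigma)\\-h\oint\psi_3\,\mathrm dt\end{bmatrix}+O(\epsilon^2).
\end{equation}
Here the integrals run over one period of the unperturbed orbit, and
\begin{align*}
\mathcal I(\sigma)&:=4\oint|R'|\,(\psi_1-\psi_2)\,\zeta_1^2\zeta_2^2\,\mathrm dt>0,\\
\mathcal D_\phi(\sigma)&:=2\oint\frac{\dot w^\top\nabla^2\phi(w)\,\dot w}{\psi_1-\psi_2}\,\mathrm dt.
\end{align*}
Indeed, the only term of $\zeta_1\zeta_2p^2$ that is even in both $\zeta_1$ and $\zeta_2$ is $2\operatorname{sgn}(R')\zeta_1^2\zeta_2^2$. The displacement of the return map, divided by $\epsilon$, extends smoothly to $\epsilon=0$. We apply the implicit function theorem to this quotient.

\emph{(iv) Choice of $\phi$.} Let $\phi_0:=|w|^2/2$, so that $\mathcal D_{\phi_0}>0$. First take $\phi=\ell\phi_0$ and fix $\sigma$. At $\epsilon=0$, the quotient vanishes for $\ell=\mathcal I/\mathcal D_{\phi_0}>0$ and $h=0$, and its Jacobian in $(\ell,h)$ is invertible. So for small $\epsilon>0$ there is $\ell>0$ for which the return map has a fixed point. The map \eqref{game3} is then linear, and item 1) of Theorem \ref{thm2} follows.

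For item 2), fix $0<\sigma_1<\bar\sigma<\sigma_2<s_0$, and let $\phi_m:=(|w|^2/\bar\sigma)^m$ for integers $m\ge1$. These functions are convex. As $m\to\infty$, their Hessians tend to zero uniformly on $|w|^2\le\sigma_1$, and they are at least $(2m/\bar\sigma)I$ on $|w|^2\ge\bar\sigma$. Thus $\mathcal D_{\phi_m}(\sigma_1)\to0$ and $\mathcal D_{\phi_m}(\sigma_2)\to\infty$. Fix $m$ so that
\begin{equation*}
q:=(\mathcal I-\mathcal D_{\phi_m})/\mathcal D_{\phi_0}
\end{equation*}
is positive at $\sigma_1$ and negative at $\sigma_2$. Between $\sigma_1$ and the next zero of $q$, the mean value theorem gives a point $\sigma^*$ with $q(\sigma^*)>0>q'(\sigma^*)$. Choose $\phi:=q(\sigma^*)\phi_0+\phi_m$. Then
\begin{equation*}
\mathcal I-\mathcal D_\phi=\mathcal D_{\phi_0}\,\big(q-q(\sigma^*)\big).
\end{equation*}
At $\epsilon=0$, the quotient now vanishes at $(U,h)=(\Phi(\sigma^*),0)$. Its Jacobian in $(U,h)$ at that point is a diagonal matrix $D$ with negative diagonal entries. For small $\epsilon>0$, the return map therefore has a nearby fixed point with linearization $I+\epsilon D+O(\epsilon^2)$, which is a contraction. The corresponding periodic orbit $\Gamma$ is exponentially stable, and $s>0$ on it.

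If $N>3$, set $G_i:=z_i$ for $i>3$. Both periodic orbits survive in the invariant subspace $z_4=\cdots=z_N=0$. Since $s$ is quadratic in the new coordinates, the variational equation acquires only the decoupled stable equations $\dot\xi_i=-\psi_i(s(t))\xi_i$. This proves items 1) and 2) of Theorem \ref{thm2} for every $N$.

\vspace{0.1cm}
\noindent
\textsl{Step 4: The Model-Free Dynamics.} The reduction of \eqref{full} to \eqref{reduced} is the one used in \cite{PKB20}. We give a direct estimate that applies to equilibria and cycles alike.

\begin{lemma}\label{lem_track}
Let Assumption \ref{as1} hold, let $K_0$ be compact, and let $T,\delta,\rho>0$. Suppose that the solutions of \eqref{reduced} from $K_0$ exist, are unique, and are uniformly bounded on $[0,T]$. Then there is $\eta^*>0$ such that the following holds for all $\eta<\eta^*$ and all integers $m\ge0$. If a solution of \eqref{full} has $|x(0)|\le\delta$ and $\hat u(0),\hat u(T),\ldots,\hat u(mT)\in K_0$, then it exists on $[mT,(m+1)T]$, and on this interval $\hat u$ stays within distance $\rho$ of the solution of \eqref{reduced} with $z(mT)=\hat u(mT)$. \QEDB
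\end{lemma}

\textsl{Proof:} We may assume $\rho,\eta<1$. Let $K$ be a compact set containing the unit neighborhood of all the reduced trajectories in the hypothesis. The estimates below hold as long as $\hat u$ has remained in $K$. Their constants do not depend on $a,\varepsilon_1,\varepsilon_2$ or the phases.

Let $x^j:=[x_{1j},\ldots,x_{Nj}]^\top$ and $M_j:=\mathcal L+\mathbf e_j\mathbf e_j^\top$, where $\mathcal L$ is the graph Laplacian and $\mathbf e_j$ is the $j$th unit vector. The matrix $M_j$ is symmetric and positive definite, and $M_j\one=\mathbf e_j$. By Taylor's formula,
\begin{equation*}
\varepsilon_1\dot x^j=-M_j\big(x^j-G_j(\hat u)\one\big)+\pi_j(\hat u,t)\mathbf e_j+O(a),
\end{equation*}
where
\begin{equation*}
\pi_j:=\frac2aJ_j(\hat u)\mu_j+\sum_l\frac{\partial J_j(\hat u)}{\partial u_l}(2\mu_j\mu_l-\delta_{jl}).
\end{equation*}
For fixed $\hat u$, this is a sum of sinusoids whose frequencies are fixed nonzero multiples of $1/\varepsilon_2$. It has an antiderivative $\Pi_j$ in $t$ with $|\Pi_j|+|\nabla_{\hat u}\Pi_j|\le C\varepsilon_2/a\le C\varepsilon_1\eta$. The errors $\tilde x^j:=x^j-G_j(\hat u)\one-\varepsilon_1^{-1}\Pi_j\mathbf e_j$ then satisfy
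\begin{equation*}
\varepsilon_1\dot{\tilde x}^j=-M_j\tilde x^j+O\big(\eta(1+|\dot{\hat u}|)\big),\qquad|\tilde x(0)|\le C_1.
\end{equation*}
While $|\tilde x|\le C_1+1$, both $x$ and $\dot{\hat u}$ are bounded by a constant, so $|\tilde x(t)|\le C_1e^{-ct/\varepsilon_1}+C\eta$. For small $\eta$, the level $C_1+1$ is thus never reached, and
\begin{equation*}
|x_i(t)-G(\hat u(t))|\le C\big(e^{-ct/\varepsilon_1}+\eta\big).
\end{equation*}
Let $f$ be the vector field of \eqref{reduced}. The right-hand side of \eqref{full_a} is uniformly continuous on bounded sets. Hence the integral of $|\dot{\hat u}-f(\hat u)|$ over any interval of length at most $T$ tends to zero with $\eta$, uniformly in the interval.

Now consider any $\mathcal C^1$ curve in $K$, of duration at most $T$, that starts in $K_0$. If this integral is small enough along the curve, the curve stays within $\rho$ of the reduced solution with the same initial point. Otherwise, the Arzel\`a--Ascoli theorem would produce two different solutions of \eqref{reduced} from one point of $K_0$. Apply this fact successively on $[0,T],\ldots,[mT,(m+1)T]$. Since $\rho<1$, the state $\hat u$ never reaches the boundary of $K$, the state $x$ remains bounded, and the claim follows. \hfill$\blacksquare$

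For item 3) of Theorem \ref{thm1}, take $K_0:=u^*+\delta\mathbb B$, $T:=T^*$, and $\rho\le\delta$ with $\bar\beta(\rho)+\rho\le\nu/2$. On $[0,T^*]$, Lemma \ref{lem_track} gives $|\hat u(t)-u^*|\le\beta(|\hat u(0)-u^*|,t)+\rho$. By induction, $|\hat u(mT^*)-u^*|\le\rho$ for all $m\ge1$, and so $|\hat u(t)-u^*|\le\nu/2$ for $t\ge T^*$. Since $|u-\hat u|\le\eta\sqrt N$, we obtain \eqref{KL}.

For item 3) of Theorem \ref{thm2}, let $K_0$ be a compact, forward invariant neighborhood of $\Gamma$ that lies in its basin of attraction and does not contain $u^*$. Choose $\rho\le\nu/4$ so that $\Gamma+2\rho\mathbb B\subset K_0$ and the reduced solutions from $\Gamma+2\rho\mathbb B$ stay within $\nu/4$ of $\Gamma$. Choose $T$ so that $|z(T)|_\Gamma\le\rho$ whenever $z(0)\in K_0$. By induction, $|\hat u(mT)|_\Gamma\le2\rho$ for all $m\ge1$. Hence $|\hat u(t)|_\Gamma\le\nu/2$ for $t\ge T$, and the bound on $u$ follows as before. Theorems \ref{thm1} and \ref{thm2} are proved.

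\vspace{0.1cm}
\noindent
\textsl{Step 5: Necessity of Integrability.} It remains to prove (c)$\Rightarrow$(a) in Theorem \ref{thm3}. The failure of \eqref{frob} is an open condition, so a non-integrable rule violates it at a point with positive coordinates. The following local statement is therefore enough.

\begin{lemma}\label{lem_local}
Let $d$ be smooth and positive near $\bar y\in\R^N_{>0}$, and not integrable at $\bar y$. Let $\mathcal Y$ be a sufficiently small closed ball centered at $\bar y$. Then there is a strongly monotone quadratic game with all $n_i=3$ in which \eqref{general} has a periodic solution with $y(t)\in\mathcal Y$. \QEDB
\end{lemma}

\textsl{Proof:} \emph{(i) A planar system that spirals outward.} Choose $\mathbf b,\mathbf c\perp d(\bar y)$ with $\mathbf b^\top\Omega(\bar y)\mathbf c>0$. For small $\rho\ge0$, let
\begin{equation*}
E_i:=\begin{bmatrix}\bar y_i+\rho b_i&\rho c_i\\\rho c_i&\bar y_i-\rho b_i\end{bmatrix}^{1/2},
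\end{equation*}
and stack these matrices into $E\in\R^{2N\times2}$. For $g=(g_1,\ldots,g_N)\in\R^{2N}$, let $F(g)$ have the blocks $d_i(y)g_i$, where $y_j=|g_j|^2$. For $\ell\ge0$ and a constant vector $h\perp\operatorname{range}E$, consider
\begin{equation}\label{planar}
\dot\zeta=-(S+\ell I)E^\top F(E\zeta+h),\quad\zeta(0)=[1,0]^\top.
\end{equation}
Write $\zeta=\sqrt r\,[\cos\vartheta,\sin\vartheta]^\top$, and let $r^+$ be the value of $r$ when $\vartheta$ reaches $\pi$.

If $\rho=0$ and $h=0$, then $y=r\bar y$, $\dot\vartheta=d(y)^\top\bar y>0$, and $r=e^{-2\ell\vartheta}$. Fix a small $\ell_2>0$. By continuity, for all small $\rho,h$ and all $\ell\in[0,\ell_2]$, the half turn is completed with $\dot\vartheta>0$ and with $y$ in the interior of $\mathcal Y$. Moreover, $r^+<1$ when $\ell=\ell_2$.

If $\ell=0$ and $h=0$, then $y=r\,p(\vartheta)$ with
\begin{equation*}
p(\vartheta):=\bar y+\rho(\mathbf b\cos2\vartheta+\mathbf c\sin2\vartheta).
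\end{equation*}
Since $S$ is skew, $d(y)^\top\dot y=2F^\top E\dot\zeta=0$. Therefore
\begin{equation*}
\frac{\mathrm dr}{\mathrm d\vartheta}=-r\,\frac{d(y)^\top p'}{d(y)^\top p}.
\end{equation*}
This first gives $r=1+O(\rho)$. As $d(\bar y)^\top p'=0$, it then gives $r=1+O(\rho^2)$. Consequently,
\begin{equation*}
d(y)^\top p'=p'^\top\mathcal Jd(\bar y)\,(p-\bar y)+O(\rho^3),
\end{equation*}
and integration over $[0,\pi]$ yields
\begin{equation*}
r^+=1+\pi\rho^2\,\frac{\mathbf b^\top\Omega(\bar y)\mathbf c}{d(\bar y)^\top\bar y}+O(\rho^3).
\end{equation*}
Fix a small $\rho>0$ for which this exceeds one. By continuity, there are $\ell_1\in(0,\ell_2)$ and $h_0>0$ such that, for all $|h|\le h_0$,
\begin{equation}\label{signs}
r^+>1\ \text{ if }\ell=\ell_1,\qquad r^+<1\ \text{ if }\ell=\ell_2.
\end{equation}

\emph{(ii) The game.} For $\ell\in[\ell_1,\ell_2]$ and $\gamma>0$, let
\begin{equation*}
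A:=E(S+\ell I)E^\top+\gamma^2I.
\end{equation*}
This matrix is strongly monotone, but it is not a pseudo-gradient, because its $i$th diagonal block has the skew part $(\det E_i)S$. We correct this with one extra coordinate per player. Player $i$ controls $w_i\in\R^2$ and $\xi_{i-1}\in\R$, with indices modulo $N$. For $L>0$, define
\begin{gather*}
v_i:=[0,\,-2\det E_i/\gamma]^\top,\qquad\tilde v_i:=v_i+[\gamma,0]^\top,\\
\chi_i:=v_i^\top w_i+L\xi_i,
\end{gather*}
and let the components of $G$ corresponding to $w_i$ and $\xi_i$ be
\begin{equation*}
G_{w_i}:=(Aw)_i+\tilde v_i\chi_i,\qquad G_{\xi_i}:=L\chi_i.
\end{equation*}
The skew part of $\tilde v_iv_i^\top$ is $-(\det E_i)S$, and there are no cross terms between $w_i$ and $\xi_{i-1}$. So each player's diagonal block is symmetric, and $G$ defines a quadratic game. It is strongly monotone, since $(w,\xi)\mapsto(w,\chi)$ is invertible and, for $z=(w,\xi)$,
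\begin{align*}
z^\top G(z)&=w^\top Aw+\sum_i\chi_i(\chi_i+\gamma w_{i,1})\\
&\ge\tfrac12\big(\gamma^2|w|^2+|\chi|^2\big).
\end{align*}

In the linear coordinates $g:=Aw$ and $e:=L^2\chi$, the dynamics \eqref{general} are $\dot g=A\dot w$ together with
\begin{align*}
\dot w_i&=-d_i(y)\,(g_i+L^{-2}\tilde v_ie_i),\\
L^{-2}\dot e_i&=-d_{i+1}(y)\,e_i+v_i^\top\dot w_i,\\
y_i&=|g_i+L^{-2}\tilde v_ie_i|^2+L^{-2}e_{i-1}^2.
\end{align*}
While $y\in\mathcal Y$, the speeds $|\dot w_i|\le d_i(y)\sqrt{y_i}$ are bounded, and the gains are bounded away from zero. Hence there is $M$, depending on $\gamma$ but not on $L$ or $\ell$, such that $e$ cannot leave $[-M,M]^N$ while $y\in\mathcal Y$. Decompose $g=E\zeta+h$ with $h\perp\operatorname{range}E$. For $e$ in this cube and $y\in\mathcal Y$, the pair $(\zeta,h)$ satisfies the differential equation in \eqref{planar} and $\dot h=0$, up to errors of size at most $C\gamma^2+C_\gamma L^{-2}$.

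\emph{(iii) Closing the orbit.} Let $\mathcal Q$ be the compact convex set of all $(\ell,h,e)$ with $\ell\in[\ell_1,\ell_2]$, $h\perp\operatorname{range}E$, $|h|\le h_0$ and $e\in[-M,M]^N$. For each point of $\mathcal Q$, consider the solution from $([1,0]^\top,h,e)$ in the game with parameter $\ell$. Choose first $\gamma$ small and then $L$ large. By Gronwall's inequality, all these solutions complete a half turn with $\dot\vartheta>0$ and $y\in\mathcal Y$. Their final values $(r^+,h^+,e^+)$ are continuous on $\mathcal Q$, and they satisfy \eqref{signs}, $|h^+-h|\le h_0$ and $e^+\in[-M,M]^N$. Thus
\begin{equation*}
(\ell,h,e)\mapsto\Big(\operatorname{proj}_{[\ell_1,\ell_2]}(\ell+r^+-1),\ \frac{h-h^+}2,\ -e^+\Big)
\end{equation*}
maps $\mathcal Q$ continuously into itself. By Brouwer's theorem, it has a fixed point. At this point $\ell_1<\ell<\ell_2$ by \eqref{signs}, so $r^+=1$. Also $h^+=-h$ and $e^+=-e$. After half a turn, the state is therefore the negative of the initial state. Since the vector field is odd, the solution is periodic. \hfill$\blacksquare$

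\section{Examples}
\label{sec_examples}
\emph{A small change of one exponent.} The three-player simulation in \cite{PKB20} uses $(k_i,\alpha_{1,i},\alpha_{2,i})=(1,\frac12,-1)$. By Theorem \ref{thm1}, player 3 may replace this by any other tuning. Alternatively, all three players may change their gains $k_i$ at will. Suppose, however, that player 1 moves to $k_1=1.01$ while player 3 moves to $\alpha_{1,3}=0.51$. Each change is harmless by itself. Together they are incompatible, and Theorem \ref{thm2} gives a strongly monotone game with a stable limit cycle.

\emph{Normalization over neighbors.} One might try to avoid the consensus layer by keeping a common gain $\psi$ of the form \eqref{psi} and using
\begin{equation*}
d_i=\psi(s_i),\qquad s_i:=y_i+\sum_{j\in\mathcal N_i}y_j.
\end{equation*}
On the complete graph, this is the rule of \cite{PKB20}. Every other connected graph contains an induced path, say $1$--$2$--$3$. Integrability on $\R^N_{>0}$ would require
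\begin{equation*}
\psi(s_1)\big(\psi'(s_2)-\psi'(s_3)\big)=\psi(s_3)\big(\psi'(s_2)-\psi'(s_1)\big).
\end{equation*}
With the other coordinates fixed, the affine map $(y_1,y_2,y_3)\mapsto(s_1,s_2,s_3)$ is invertible. We may thus differentiate in $s_2$ and obtain $\psi''(s_2)(\psi(s_1)-\psi(s_3))=0$ on an open set. This is false, because $\psi$ is analytic and not affine. By Lemma \ref{lem_local}, on every connected graph that is not complete, this rule cycles in some strongly monotone quadratic game with three-dimensional actions, although all players are tuned alike.

\emph{Gradient clipping.} Let $d_i=\min\{1,\tau_i/|G|\}$, and suppose that three players have thresholds $0<\tau_1<\tau_2<\tau_3$. For $\tau_2<|G|<\tau_3$, their gains are $(\tau_1/|G|,\tau_2/|G|,1)$. This vector, its derivative in $|G|^2$, and $\one$ are linearly independent. By Remark \ref{rem_rank} and Lemma \ref{lem_local}, this rule also cycles in some strongly monotone quadratic game with three-dimensional actions.

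\section{Conclusions}
\label{sec_conclusions}
We have identified the individual tunings under which the FxTNES dynamics work in all strongly monotone games: those with common exponents, and those taking at most two values. All other tunings admit stable limit cycles. For general smooth gain rules and vector actions, the Frobenius condition separates convergence of bounded solutions from cycling. Two questions remain open. For general rules, our proof of necessity uses three-dimensional actions, and we do not know whether scalar actions always suffice, as they do for the gains \eqref{psi}. It would also be useful to quantify how much heterogeneity is tolerated by games with a given ratio of Lipschitz constant to monotonicity constant.

\begin{thebibliography}{99}

\bibitem{Rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $N$-person games,'' \emph{Econometrica}, vol. 33, pp. 520--534, 1965.

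\bibitem{Balduzzi} D. Balduzzi, W. M. Czarnecki, T. W. Anthony, I. M. Gemp, E. Hughes, J. Z. Leibo, G. Piliouras, and T. Graepel, ``Smooth markets: A basic mechanism for organizing gradient-based learners,'' arXiv:2001.04678, 2020.

\bibitem{Chasnov} B. J. Chasnov, D. Calderone, B. A\c{c}{\i}kme\c{s}e, S. A. Burden, and L. J. Ratliff, ``Stability of gradient learning dynamics in continuous games: Scalar action spaces,'' arXiv:2011.03650, 2020.

\bibitem{Frihauf} P. Frihauf, M. Krsti\'c, and T. Ba\c{s}ar, ``Nash equilibrium seeking in noncooperative games,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 1192--1207, 2012.

\bibitem{Polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 2106--2110, 2012.

\bibitem{PKB20} J. I. Poveda, M. Krsti\'c, and T. Ba\c{s}ar, ``Fixed-time Nash equilibrium seeking in non-cooperative games,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, arXiv:2012.13022.

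\bibitem{PKB23} J. I. Poveda, M. Krsti\'c, and T. Ba\c{s}ar, ``Fixed-time Nash equilibrium seeking in time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 1954--1969, 2023.

\bibitem{Tang} M. Tang, M. Krsti\'c, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games,'' arXiv:2512.21314, 2025.

\bibitem{AGN} S. Arefizadeh, K. Garg, and A. Nedi\'c, ``On fixed-time stability of continuous dynamics for non-monotone variational inequalities,'' arXiv:2606.21573, 2026.

\bibitem{HS} J. Hofbauer and W. H. Sandholm, ``Stable games and their dynamics,'' \emph{J. Economic Theory}, vol. 144, pp. 1665--1693, 2009.

\bibitem{Debreu} G. Debreu, ``Smooth preferences,'' \emph{Econometrica}, vol. 40, pp. 603--615, 1972.

\bibitem{HR} L. Hurwicz and M. K. Richter, ``Ville axioms and consumer theory,'' \emph{Econometrica}, vol. 47, pp. 603--619, 1979.

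\bibitem{GH} J. Guckenheimer and P. Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.

\bibitem{BR} ``Continuous best-response dynamics in concave games,'' preprint, arXiv:2612.39751, 2026.

\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\end{thebibliography}

\end{document}
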